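# Linear programming relaxations of max-cut on random graphs: size versus integrality ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all linear programming relaxations of max-cut that have at most $N$ inequalities, any number of extra variables, and constraints that do not depend on the graph. For the random graph $G_{n,p}$ with $p\le 1/2$ and $n^{14}\le N\le \exp(\beta np^2)$, where $\beta>0$ is an absolute constant, we show that the best integrality ratio is $1+\Theta\big(\sqrt{\log(1/p)/\log N}\big)$ with high probability. This order is attained by $k$-gonal inequalities. At every density, any relaxation can be replaced by $N^{O(1)}$ $k$-gonal inequalities and no extra variables, losing only a constant factor in the expected excess of its value over half the number of edges.

## 1. Introduction

Let $G$ be a graph with vertices $1,\dots,n$ and edge set $E$, and let $c=(c_{ij})_{i<j}$ be the incidence vector of $E$. The size $opt(G)$ of a maximum cut is the maximum of $c^Tx$ over the incidence vectors $x$ of cuts of $K_n$. Maximizing over a polytope that contains these vectors gives an upper bound $lp(G)$, and $lp(G)/opt(G)$ is called the integrality ratio. We study this ratio on the random graph $G_{n,p}$, in which each edge is present independently with probability $p$.

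**Definition 1.1.** *Let $b\in\mathbb Z^n$ and $k=\sum_i|b_i|$. The $k$-gonal inequality given by $b$ is*
$$\sum_{i<j}b_ib_jx_{ij}\le\Big\lfloor\Big(\sum_i b_i\Big)^2\Big/4\Big\rfloor .\tag{1}$$

Every cut satisfies (1). The 2-gonal inequalities include the bounds $0\le x_{ij}\le1$, and the 3-gonal inequalities include the triangle inequalities. When we speak of a system of $k$-gonal inequalities, $k$ may vary from one inequality to another.

Poljak and Tuza [15] showed that the triangle inequalities have ratio $4/3$ on dense random graphs and $2$ on sparse ones. Avis and Umemoto [1] studied the relaxation $LP_k$ given by all $O(n^k)$ inequalities (1) with $\sum_i|b_i|\le k$, and proved the following.

**Theorem 1.1 ([1]).** *Fix an odd $k\ge3$ and suppose that $p^{k-1}n/\log n\to\infty$. Then the integrality ratio of $LP_k$ on $G_{n,p}$ tends to $1+1/k$ in probability.*

This leaves open whether other inequalities, or extra variables, would give a better linear program of the same size. To state the question we use the model of Yannakakis [18].

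**Definition 1.2.** *A relaxation is a polytope $Q\subseteq[0,1]^{\binom n2}$ that contains all cuts of $K_n$. It has size at most $N$ if it is a projection of a polyhedron defined by $N$ inequalities and any number of equations. We write*
$$lp_Q(G)=\max_{x\in Q}c^Tx,\qquad gain_Q(G)=lp_Q(G)-|E|/2 .$$

The relaxation may depend on $n$ and $p$, but not on the graph. Requiring it to lie in the unit cube costs fewer than $n^2$ inequalities. Our main result determines the order of the best possible error.

**Theorem 1.2. (Dense Graphs)** *There is an absolute constant $\beta>0$ with the following property. Let $0<p=p(n)\le1/2$ and $n^{14}\le N=N(n)\le\exp(\beta np^2)$.*

*(i) For any relaxation $Q$ of size at most $N$, with probability $1-o(1)$,*
$$\frac{lp_Q(G_{n,p})}{opt(G_{n,p})}\ge1+\beta\sqrt{\frac{\log(1/p)}{\log N}} .$$

*(ii) There is a relaxation $R$, defined by at most $N$ $k$-gonal inequalities, such that with probability $1-o(1)$,*
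$$\frac{lp_R(G_{n,p})}{opt(G_{n,p})}\le1+100\sqrt{\frac{\log(1/p)}{\log N}} .$$

For polynomial $N$ the condition on $p$ is $p=\Omega(\sqrt{\log n/n})$, as in the dense case of [15]. On $G_{n,1/2}$ the best ratio at polynomial size is $1+\Theta(1/\sqrt{\log n})$, which beats $LP_k$ for every fixed $k$. To reach the ratio $1+O(1/\sqrt n)$ of the semidefinite relaxation [6] on this graph, a linear program needs size $2^{\Omega(n)}$. On the other hand, at $p=n^{-1/k}$ no relaxation of size $O(n^k)$ improves the error $1/k$ of Theorem 1.1 by more than an absolute constant factor.

The lower bound comes from a result that holds at every density. Up to a polynomial in the size and a constant in the expected gain, the $k$-gonal inequalities are as good as any linear program.

**Theorem 1.3. (Reduction to $k$-gonal Inequalities)** *Let $n\ge300$ and $N\ge n^2$, and let $Q$ be a relaxation of size at most $N$. There is a relaxation $R$, defined by at most $N^{27}$ $k$-gonal inequalities, all but one with $k\le11\log_2N$, such that for every $0<p<1$,*
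$$\mathbb E\,gain_R(G_{n,p})\le162\;\mathbb E\,gain_Q(G_{n,p}).$$

**Theorem 1.4. (Lower Bound)** *There is an absolute constant $\alpha>0$ with the following property. Let $p\le1/2$, $np\to\infty$ and $n^2\le N\le e^n$. For any relaxation $Q$ of size at most $N$, with probability $1-o(1)$,*
$$gain_Q(G_{n,p})\ge\alpha\sqrt{\frac{\log(1/p)}{\log N}}\;|E| .$$

**Corollary 1.1.** *Let $p\le1/2$ and $np\to\infty$. There are relaxations of polynomial size whose integrality ratio on $G_{n,p}$ tends to one in probability if and only if $p=n^{-o(1)}$.*

We do not determine the order of the best error when $\log N>\beta np^2$, a range that includes sparse graphs. There, Theorem 1.3 reduces the study of the expected gain to $k$-gonal inequalities.

The earlier size lower bounds for max-cut that we know of concern worst-case graphs. Chan, Lee, Raghavendra and Steurer [4] and Kothari, Meka and Raghavendra [12] showed that a ratio below $2-\epsilon$ requires superpolynomial, and then weakly exponential, size. Hopkins, Schramm and Trevisan [9] showed that weakly exponential size is enough to beat the ratio $2$. The lower bounds compare a relaxation of size $n^k$ with $O(k)$ rounds of the Sherali–Adams hierarchy on a smaller graph. No such comparison holds on $G_{n,1/2}$ itself: any fixed number of rounds has ratio bounded away from one [13, Proposition 4.2], while the ratio in Theorem 1.2(ii) tends to one.

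For random instances, Brown-Cohen and Raghavendra [3] proved size lower bounds for constraint satisfaction problems whose predicate supports a pairwise uniform distribution. Max-cut is not of this kind. Song and Parrilo [16] proved a lower bound $\exp(\Omega(n^{1/3}))$ for approximating the positive semidefinite matrices of trace one within a constant factor in Gaussian width. For the cut polytope, Corollary 5.1 gives the order of the least Gaussian width at every size from $n^{14}$ to $e^n$.

Section 2 contains two lemmas. Theorems 1.3, 1.4 and 1.2 are proved in Sections 3, 4 and 5 respectively. Logarithms are natural unless a base is shown.

## 2. Preliminary results

For $x\in[0,1]^{\binom n2}$ put $y_{ij}=1-2x_{ij}$, and let $Y$ be the symmetric matrix with these entries and unit diagonal. Cuts correspond to $y_{ij}=z_iz_j$ with $z\in\{\pm1\}^n$. Since $b^TYb=(\sum_ib_i)^2-4\sum_{i<j}b_ib_jx_{ij}$, inequality (1) reads
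$$b^TYb\ge1\quad(k\text{ odd}),\qquad b^TYb\ge0\quad(k\text{ even}).\tag{2}$$
We write $Y_S$ for the principal submatrix on $S$. For symmetric matrices, $\|M\|$ is the spectral norm and $\langle M,Z\rangle=\operatorname{tr}(MZ)$.

For a relaxation $Q$ and weights $w\in\mathbb R^{\binom n2}$ define
$$h_Q(w)=\max_{x\in Q}\sum_{i<j}w_{ij}y_{ij}.$$
This function is convex and positively homogeneous, and $gain_Q(G)=h_Q(-c)/2$. Moreover
$$\|w\|_\infty\le h_Q(w)\le\|w\|_1 .\tag{3}$$
For the first inequality, fix a pair $ij$ and average over all $z$ for which $z_iz_j$ has the sign of $w_{ij}$.

We use the size of $Q$ through the factorization argument of [18]. For each $z$ choose a point of the extended polyhedron that projects to the cut of $z$, and let $q_l(z)\ge0$ be its slack in the $l$th inequality. By linear programming duality, for each $w$ there are multipliers $\lambda_l(w)\ge0$ with
$$h_Q(w)-\sum_{i<j}w_{ij}z_iz_j=\sum_{l}\lambda_l(w)\,q_l(z)\qquad\text{for all }z\in\{\pm1\}^n.\tag{4}$$
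There are at most $N$ terms. We discard those $q_l$ that vanish identically and scale the others so that $\max_zq_l(z)=1$. Then (3) and (4) give
$$0\le\lambda_l(w)\le2\|w\|_1.\tag{5}$$

Our first lemma decomposes an average of a product of two nonnegative functions. For $z\in\{\pm1\}^n$, let $(u_1,v_1),\dots,(u_n,v_n)$ be independent pairs of uniform signs with $\mathbb E\,u_iv_i=z_i/5$. For real functions $f,g$ on $\{\pm1\}^n$ put
$$H_{f,g}(z)=\mathbb E\,f(u)g(v).$$

Approximating such averages by sums of nonnegative functions of few variables is the method of Göös et al. [7] and of [12], where each $z_i$ is encoded by a gadget whose size grows with $n$. Applying noise to the factors is an idea used by Kothari and Lin [11] and by Pelleriti and Pokutta [14]. For us it is essential that the weights $m_g$ below do not depend on $f$.

**Lemma 2.1.** *To each $f:\{\pm1\}^n\to[0,\infty)$ one can assign numbers $m_f(S)\ge0$, for $S\subseteq\{1,\dots,n\}$, with $\sum_Sm_f(S)=\mathbb Ef^2$, so that the following holds. For all nonnegative $f$ and $g$ we have $H_{f,g}=\sum_SH_S$, where $H_S$ depends only on the coordinates in $S$ and*
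$$0\le H_S(z)\le2^{-|S|}\sqrt{m_f(S)\,m_g(S)}\qquad\text{for all }z.\tag{6}$$

*Proof.* We use induction on $n$. For $n=0$ take $m_f(\emptyset)=f^2$ and $H_\emptyset=fg$.

For $n\ge1$ write $f=f_0+u_nf_1$, where $f_0$ and $f_1$ are functions of the first $n-1$ coordinates. As $f\ge0$ we have $|f_1|\le f_0$. Hence the four functions
$$f'=\frac1{\sqrt2}\Big(f_0+\frac{|f_1|}{\sqrt5}\Big),\qquad f''=\frac1{\sqrt2}\Big(f_0-\frac{|f_1|}{\sqrt5}\Big),\qquad f^{\pm}=\frac2{\sqrt5}\max(\pm f_1,0)$$
are nonnegative. Their squares add up to $f_0^2+f_1^2$. For $S\subseteq\{1,\dots,n-1\}$ define
$$m_f(S)=m_{f'}(S)+m_{f''}(S),\qquad m_f(S\cup\{n\})=m_{f^+}(S)+m_{f^-}(S).$$
By induction the total of these numbers is $\mathbb E(f_0^2+f_1^2)=\mathbb Ef^2$.

Averaging over the last pair gives $H_{f,g}=H_{f_0,g_0}+\frac{z_n}5H_{f_1,g_1}$. By bilinearity,
$$H_{f',g''}+H_{f'',g'}=H_{f_0,g_0}-\tfrac15H_{|f_1|,|g_1|},$$
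$$\tfrac12\big(H_{f^+,g^{z_n}}+H_{f^-,g^{-z_n}}\big)=\tfrac15H_{|f_1|,|g_1|}+\tfrac{z_n}5H_{f_1,g_1},$$
where $g^{z_n}$ means $g^+$ or $g^-$ according to the sign of $z_n$. The two left hand sides therefore add up to $H_{f,g}$.

Apply the induction hypothesis to their four terms. For $S\subseteq\{1,\dots,n-1\}$, let $H_S$ be the part indexed by $S$ of the first left hand side, and let $H_{S\cup\{n\}}$ be the part indexed by $S$ of the second. These are nonnegative and depend on the correct coordinates. By the Cauchy–Schwarz inequality,
$$H_S\le2^{-|S|}\Big(\sqrt{m_{f'}(S)m_{g''}(S)}+\sqrt{m_{f''}(S)m_{g'}(S)}\Big)\le2^{-|S|}\sqrt{m_f(S)m_g(S)} .$$
The same estimate, with the additional factor $\frac12$, proves (6) for $S\cup\{n\}$ and either value of $z_n$. □

**Definition 2.1.** *A set $S$ of vertices is good for $x$ if $(Y+I)_S$ is positive semidefinite. Otherwise it is bad for $x$.*

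The next lemma shows that a short list of $k$-gonal inequalities makes almost every small set good, with respect to any given measure. It is an $\epsilon$-net argument in the style of Haussler and Welzl [8].

**Lemma 2.2.** *Let $t\ge1$ be an integer and $0<\delta\le1$. Let $\mu$ be a nonnegative measure of total mass at most one on the sets of at most $t$ vertices. There is a relaxation $R$, defined by at most $\lceil n^3/\delta\rceil16^t+n^2$ $k$-gonal inequalities with $k\le2t$, such that*
$$\mu\{S: S\text{ is bad for }x\}\le\delta\qquad\text{for every }x\in R.$$

*Proof.* Put any missing mass on the empty set, so that $\mu$ is a probability measure. Consider the symmetric matrices $\tilde Y$ with unit diagonal whose other entries are multiples of $1/(2n)$ in $[-1,1]$. There are $(4n+1)^{\binom n2}<e^{n^3}$ of them. Let $\mathcal B(\tilde Y)$ be the family of sets $S$ for which $\tilde Y_S$ has an eigenvalue below $-1/2$.

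Draw $\lceil n^3/\delta\rceil$ independent sets from $\mu$. A family of measure greater than $\delta$ is missed with probability at most $e^{-n^3}$. We can therefore fix a sample that meets every $\mathcal B(\tilde Y)$ of measure greater than $\delta$.

Define $R$ by the bounds $0\le x_{ij}\le1$ and by all inequalities (1) in which $\|b\|_1\le2t$ and $b$ is supported on a set of the sample. Each set contributes at most $2^t\binom{3t}t\le16^t$ inequalities.

Let $x\in R$, let $S$ be in the sample, and let $u$ be a unit vector supported on $S$. Round the coordinates of $\sqrt t\,u$ independently up or down to integers, preserving their means. The resulting vector $b$ has $\|b\|_1\le\sqrt{t|S|}+|S|\le2t$. Each coordinate has variance at most $1/4$, so by (2),
$$0\le\mathbb E\,b^TYb\le t\,u^TYu+t/4 .$$
Thus all eigenvalues of $Y_S$ are at least $-1/4$.

Now round the entries of $Y$ to the nearest multiples of $1/(2n)$. This gives a matrix $\tilde Y$ with $\|Y-\tilde Y\|\le1/4$. No set of the sample lies in $\mathcal B(\tilde Y)$, so this family has measure at most $\delta$. For every set $S$ outside it, the eigenvalues of $Y_S$ are at least $-3/4$, and $S$ is good. □

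## 3. Reduction to $k$-gonal inequalities

We first treat arbitrary weights with random signs. Let $\varepsilon=(\varepsilon_{ij})_{i<j}$ be independent uniform signs, and write $\varepsilon w$ for the vector $(\varepsilon_{ij}w_{ij})$.

**Proposition 3.1.** *Let $n\ge300$ and $N\ge n^2$, and let $Q$ be a relaxation of size at most $N$. There is a relaxation $R$, defined by fewer than $N^{27}-1$ $k$-gonal inequalities with $k\le11\log_2N$, such that for all $a,w\in\mathbb R^{\binom n2}$,*
$$\mathbb E\,h_R(\varepsilon w)\le80\;\mathbb E\,h_Q(a+\varepsilon w).$$

*Proof.* Take the functions $q_l$ of (4). Put $t=\lceil5\log_2N\rceil$ and $\delta=2^{-t}\le N^{-5}$. For $|S|\le t$ let
$$\mu(S)=\frac1N\sum_lm_{q_l}(S).$$
The total mass is at most one, because $0\le q_l\le1$. Let $R$ be given by Lemma 2.2. It has at most $n^332^t+n^2\le32n^3N^{25}+n^2<N^{27}-1$ inequalities, and $2t\le11\log_2N$.

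Fix $a$ and $w$, and put $W=\|a\|_1+\|w\|_1$. For each $\varepsilon$ fix a point $x(\varepsilon)\in R$ that attains $h_R(\varepsilon w)$, and let $y(\varepsilon)$ be the corresponding vector. In Steps 1 and 2 we hold $\varepsilon$ fixed, and the words good and bad refer to $x(\varepsilon)$.

*Step 1: a linear functional.* We use Gaussian rounding [6] on each good set, as in Charikar, Makarychev and Makarychev [5]. For a good set $S$, let $P_S$ be the distribution of the signs of a centred Gaussian vector with covariance $(Y+I)_S$. If $T\subseteq S$, then $T$ is good and $P_T$ is the marginal of $P_S$.

Define a linear functional $\Lambda$ on the functions on $\{\pm1\}^n$ as follows. Its value on the monomial $\prod_{i\in T}z_i$ is the mean of that monomial under $P_T$ if $T$ is good, and zero otherwise. All sets of at most two vertices are good, so
$$\Lambda(1)=1,\qquad\Lambda(z_iz_j)=\varphi(y_{ij}),\qquad\text{where }\varphi(y)=\frac2\pi\arcsin\frac y2 .$$

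Suppose that $g\ge0$ depends only on the coordinates in $S$. If $S$ is good, then $\Lambda(g)$ is the mean of $g$ under $P_S$, so $\Lambda(g)\ge0$. For any $S$, the number $|\Lambda(g)|$ is at most the sum of the absolute values of the $2^{|S|}$ coefficients of $g$. By Parseval's identity and Cauchy–Schwarz,
$$|\Lambda(g)|\le2^{|S|/2}\max_z g(z).\tag{7}$$

*Step 2: switching.* For $u\in\{\pm1\}^n$ let $\varepsilon^u_{ij}=\varepsilon_{ij}u_iu_j$ and $f_l(u)=\lambda_l(a+\varepsilon^uw)$. By (5), $0\le f_l\le2W$. Write (4) for the weights $a+\varepsilon^uw$ and the cut $v$, and average over the pair $(u,v)$ used to define $H_{f,g}(z)$. For $i\ne j$ we have $\mathbb E\,v_iv_j=0$ and $\mathbb E\,u_iu_jv_iv_j=z_iz_j/25$. Hence, for all $z$,
$$\mathbb E_u\,h_Q(a+\varepsilon^uw)-\frac1{25}\sum_{i<j}\varepsilon_{ij}w_{ij}z_iz_j=\sum_lH_{f_l,q_l}(z).\tag{8}$$

Decompose each term on the right by Lemma 2.1 and apply $\Lambda$. Good sets make a nonnegative contribution. By (6) and (7), the contribution of the bad sets has absolute value at most
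$$\sum_l\sum_{S\text{ bad}}2^{-|S|/2}\sqrt{m_{f_l}(S)m_{q_l}(S)}\le\Big(\sum_l\mathbb Ef_l^2\Big)^{1/2}\Big(\sum_l\sum_{S\text{ bad}}2^{-|S|}m_{q_l}(S)\Big)^{1/2}.$$
The first sum on the right is at most $4NW^2$. In the second, the bad sets with $|S|\le t$ contribute at most $N\delta$ by the choice of $R$, and the larger sets contribute at most $N2^{-t}=N\delta$. The product is therefore at most $2NW\sqrt{2\delta}\le3WN^{-3/2}$. So (8) gives
$$\mathbb E_u\,h_Q(a+\varepsilon^uw)+3WN^{-3/2}\ge\frac1{25}\sum_{i<j}\varepsilon_{ij}w_{ij}\,\varphi(y_{ij}(\varepsilon)).\tag{9}$$

*Step 3: averaging over the signs.* Put $\Gamma=\mathbb E\,h_Q(a+\varepsilon w)$. For each $u$ the vector $\varepsilon^u$ is uniform, so the first term of (9) has mean $\Gamma$. Since $\mathbb E|a_{ij}+\varepsilon_{ij}w_{ij}|=\max(|a_{ij}|,|w_{ij}|)$, inequality (3) gives
$$W\le2\,\mathbb E\|a+\varepsilon w\|_1\le n^2\Gamma\le N\Gamma .$$
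The second term of (9) is thus at most $3N^{-1/2}\Gamma\le\Gamma/100$.

It remains to remove $\varphi$. Suppose that $\varepsilon$ and $\varepsilon'$ differ only at $ij$, with $\varepsilon_{ij}=1$. The point $x(\varepsilon)$ is at least as good as $x(\varepsilon')$ for the weights $\varepsilon w$, and the reverse holds for $\varepsilon'w$. Adding these two inequalities gives $w_{ij}(y_{ij}(\varepsilon)-y_{ij}(\varepsilon'))\ge0$. Since $\varphi'\ge1/\pi$ on $[-1,1]$,
$$w_{ij}\big(\varphi(y_{ij}(\varepsilon))-\varphi(y_{ij}(\varepsilon'))\big)\ge\frac1\pi\,w_{ij}\big(y_{ij}(\varepsilon)-y_{ij}(\varepsilon')\big).$$
Averaging over such pairs and summing over $ij$ shows that the right hand side of (9) has mean at least $\mathbb E\,h_R(\varepsilon w)/(25\pi)$. The proposition follows, as $1.01\cdot25\pi<80$. □

The distribution of $G_{n,p}$ is not invariant under switching unless $p=1/2$. It becomes so on a random set of pairs once we condition on that set.

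*Proof of Theorem 1.3.* Let $R_0$ be the relaxation of Proposition 3.1. Let $R$ be obtained by adding the $n$-gonal inequality with $b=(1,\dots,1)$, which implies $\sum_{i<j}y_{ij}\ge-n/2$. Writing $\mathbf 1$ for the all-ones weight vector, we have
$$h_R(-c)\le h_{R_0}(p\mathbf 1-c)+pn/2.\tag{10}$$

Put $r=\min(p,1-p)$ and generate $G_{n,p}$ in two stages. First choose a set $F$ that contains each pair independently with probability $2r$. Then decide each pair of $F$ by a fair coin. Pairs outside $F$ are non-edges if $p\le1/2$, and edges otherwise. Given $F$, the vector $-c$ has the form $a+\varepsilon w$ with $a$ fixed and $w=\mathbf 1_F/2$. Proposition 3.1, averaged over $F$, gives
$$\mathbb E\,h_{R_0}(\varepsilon\mathbf 1_F)\le160\;\mathbb E\,h_Q(-c).$$

Let $c'$ be an independent copy of $c$. Then $c'-c$ is distributed as $\varepsilon\mathbf 1_{F'}$, where $F'$ contains each pair independently with probability $2p(1-p)\le2r$. We may take $F'\subseteq F$. Two applications of Jensen's inequality give
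$$\mathbb E\,h_{R_0}(p\mathbf 1-c)\le\mathbb E\,h_{R_0}(c'-c)=\mathbb E\,h_{R_0}(\varepsilon\mathbf 1_{F'})\le\mathbb E\,h_{R_0}(\varepsilon\mathbf 1_F).$$

Finally, a uniformly random cut with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ has $\mathbb E\,z_iz_j\le-1/n$. Hence $h_Q(-c)\ge|E|/n$, and so $pn/2\le p(n-1)\le2\,\mathbb E\,h_Q(-c)$. Taking expectations in (10) gives $\mathbb E\,h_R(-c)\le162\,\mathbb E\,h_Q(-c)$. □

## 4. The lower bound

Given a short list of $k$-gonal inequalities, we find a feasible point by moving from $(\frac12,\dots,\frac12)$ in the direction of the graph.

We need the inequality of Kearns and Saul [10], for which see also [2]. If $\xi\in\{0,1\}$ has mean $p$, then for all real $\theta$,
$$\mathbb E\,e^{\theta(\xi-p)}\le\exp\Big(\frac{(1-2p)\,\theta^2}{4\log((1-p)/p)}\Big),$$
where the exponent is read as $\theta^2/8$ at $p=1/2$. For $p\le1/2$ we have $-\log(1-p)\le2p\log2\le2p\log(1/p)$, so the exponent is at most $\theta^2/(4\log(1/p))$. The exponential Markov inequality then gives, for any nonzero real vector $(a_{ij})$ and any $\tau>0$,
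$$\Pr\Big[\sum_{i<j}a_{ij}(c_{ij}-p)>\tau\Big]\le\exp\Big(-\frac{\tau^2\log(1/p)}{\sum_{i<j}a_{ij}^2}\Big).\tag{11}$$

**Lemma 4.1.** *Let $p\le1/2$ and $N\ge2$, let $R$ be defined by at most $N^{27}$ $k$-gonal inequalities, and put*
$$\rho=\sqrt{\frac{\log(1/p)}{240\log N}} .$$
*With probability at least $1-N^{-3}$, the point given by $y_{ij}=-\rho(c_{ij}-p)$ lies in $R$.*

*Proof.* Consider one inequality, with vector $b$. If $\|b\|_2^2\le1$ it holds identically. Otherwise $\|b\|_2^2\ge2$, and by (2) it is enough to have $b^TYb\ge\|b\|_2^2/2$. Now
$$b^TYb=\|b\|_2^2-2\rho\sum_{i<j}b_ib_j(c_{ij}-p),\qquad\sum_{i<j}b_i^2b_j^2\le\|b\|_2^4/2 .$$
By (11) with $\tau=\|b\|_2^2/(4\rho)$, the inequality fails with probability at most $\exp(-\log(1/p)/(8\rho^2))=N^{-30}$. Take a union bound. □

*Proof of Theorem 1.4.* Let $R$ be given by Theorem 1.3, and put $\bar m=p\binom n2$. At the point of Lemma 4.1,
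$$c^Tx-|E|/2=\rho(1-p)|E|/2\ge\rho|E|/4 .$$
The gain is never negative, so for large $n$,
$$\mathbb E\,gain_R\ge\frac\rho4\big(\bar m-n^2N^{-3}\big)\ge\frac{\rho\bar m}5,\qquad\text{and hence}\qquad\mathbb E\,gain_Q\ge\frac{\rho\bar m}{810}.$$

Changing one pair changes $gain_Q$ by at most $1/2$. By the Efron–Stein inequality, its variance is at most $\bar m/4$. Since $\log N\le n$, we have $\rho^2\bar m=\Omega(np)\to\infty$. Chebyshev's inequality, applied to $gain_Q$ and to $|E|$, now shows that $gain_Q\ge\rho|E|/1000$ with probability $1-o(1)$. □

## 5. Dense graphs

The upper bound in Theorem 1.1 is proved by covering the edges with cliques. We average over stars instead, following O'Donnell and Schramm [13]. A given set of $s$ vertices lies in the neighbourhood of another given vertex with probability $p^s$. This is why $p^{-O(s)}n^{O(1)}$ inequalities, chosen before the graph is seen, will be enough.

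Throughout this section $Z=Y+I$, and $J$ is the all-ones matrix.

**Lemma 5.1.** *Let $n\ge50$, let $s$ be an integer with $1\le s\le n$, and let $K\ge1$. There is a relaxation $R$, defined by at most $n^7(16K)^s$ $k$-gonal inequalities, such that every $x\in R$ has the following properties.*

*(a) $\langle J,Y\rangle\ge0$.*

*(b) Let $M$ be a symmetric matrix and $\sigma>0$. Suppose that for each column $w$ of $M$ there is a probability vector $\nu$ with $\frac1{2n}\le\nu_v\le\frac Kn$ for all $v$ and $\sum_vw_v^2/\nu_v\le\sigma^2$. Then*
$$-\langle M,Z\rangle\le\frac{3n\sigma}{\sqrt s}+\frac{\sqrt s}{2\sigma}\max\{\langle M^2,Z\rangle,0\}.$$

*(c) The negative eigenvalues of $Z$ have sum at least $-3n^{3/2}/\sqrt s$, and the positive eigenvalues have sum at most $5n^{3/2}/\sqrt s$.*

*Proof.* Let $\mu$ be the distribution of the set $\{v_0,\dots,v_s\}$, where the $v_j$ are independent uniform vertices. Apply Lemma 2.2 with $t=s+1$ and $\delta=1/(2n^3K^s)$. Add the inequality with $b=(1,\dots,1)$, which gives (a). The number of inequalities is at most $48n^6(16K)^s+n^2+1\le n^7(16K)^s$.

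For (b), let $w$ be the $i$th column of $M$, and draw $v_1,\dots,v_s$ independently from the corresponding $\nu$. Each sequence $(i,v_1,\dots,v_s)$ is at most $nK^s$ times as likely as it is under uniform sampling. So the set $\{i,v_1,\dots,v_s\}$ is bad with probability at most $nK^s\delta=1/(2n^2)$. Consider the vector
$$u=\frac\sigma{\sqrt s}\,e_i+\frac1s\sum_{j=1}^s\frac{w_{v_j}}{\nu_{v_j}}\,e_{v_j},$$
where $e_1,\dots,e_n$ is the standard basis.

If the set is good, then $u^TZu\ge0$. In any case $|w_v|/\nu_v\le\sigma/\sqrt{\nu_v}\le\sigma\sqrt{2n}$, so $u^TZu\ge-\|u\|_1^2\ge-4n\sigma^2$. Therefore $\mathbb E\,u^TZu\ge-2\sigma^2/n\ge-2\sigma^2/s$. On the other hand, the diagonal entries of $Z$ equal $2$, so
$$\mathbb E\,u^TZu=\frac{2\sigma^2}s+\frac{2\sigma}{\sqrt s}(Zw)_i+\Big(1-\frac1s\Big)w^TZw+\frac2s\sum_v\frac{w_v^2}{\nu_v}.$$
It follows that
$$-(Zw)_i\le\frac{3\sigma}{\sqrt s}+\frac{\sqrt s}{2\sigma}\Big(1-\frac1s\Big)w^TZw .$$
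Summing over $i$ proves (b).

For (c), let $M$ be the orthogonal projection onto the span of the eigenvectors of $Z$ with negative eigenvalues. Its columns have length at most one, so (b) applies with $\nu$ uniform and $\sigma=\sqrt n$. As $\langle M^2,Z\rangle=\langle M,Z\rangle\le0$, we obtain the first claim. The second follows from $\operatorname{tr}Z=2n\le2n^{3/2}/\sqrt s$. □

*Proof of Theorem 1.2.* We take $\beta\le1$, so that the hypotheses imply $p\ge n^{-1/2}$ and $\log N\le n$. Let $A$ be the adjacency matrix of $G_{n,p}$, and put $d=np$ and $B=A-pJ$. By the Chernoff bound, with probability $1-o(1)$ all degrees $d_i$ lie between $d/2$ and $2d$, and $|E|=(1+o(1))nd/2$.

We also use the bound of Vu [17]: if $p\le1/2$ and $np/\log^4n\to\infty$, then $\|A-\mathbb EA\|\le(2+o(1))\sqrt{np}$ with probability $1-o(1)$. Since $B=A-\mathbb EA-pI$, this gives $\|B\|\le3\sqrt d$. We assume all these properties from now on.

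(i) For every cut $z$ we have $-z^TAz\le-z^TBz\le3n\sqrt d$. Hence, for large $n$,
$$opt-\frac{|E|}2\le\frac34n\sqrt d\le\frac{2|E|}{\sqrt d}\le2|E|\sqrt{\frac\beta{\log N}},$$
where the last step uses $\log N\le\beta d$. Since $\log(1/p)\ge\log2$, this is at most half of the bound in Theorem 1.4 when $\beta$ is small enough. Then $lp_Q-opt\ge\frac\alpha2|E|\sqrt{\log(1/p)/\log N}$ with probability $1-o(1)$. As $opt\le|E|$, part (i) follows once we also take $\beta\le\alpha/2$.

(ii) Put
$$s=\Big\lfloor\frac{\log N}{12\log(1/p)}\Big\rfloor,\qquad K=\frac2p .$$
Since $N\ge n^{14}$ and $p\ge n^{-1/2}$, we have $s\ge2$, and so $s\ge\log N/(24\log(1/p))$. Also $s\le\log N\le np^2$. Let $R$ be given by Lemma 5.1. The number of its inequalities is at most $n^7(32/p)^s\le n^7p^{-6s}\le N$.

Let $x\in R$. We apply (b) to $M=B$. For the $i$th column $w$ take
$$\nu_v=\frac1{2n}+\frac{A_{iv}}{2d_i}.$$
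Then $\nu_v\le2/d=K/n$ and $\sum_vw_v^2/\nu_v\le2d_i^2+2n^2p^2\le10d^2$, so we may use $\sigma=4d$. As $B^2$ is positive semidefinite with norm at most $9d$, part (c) gives $\langle B^2,Z\rangle\le45dn^{3/2}/\sqrt s$. Therefore
$$-\langle B,Z\rangle\le\frac{12nd}{\sqrt s}+\frac{45}8n^{3/2}\le\frac{18nd}{\sqrt s},$$
where the last step uses $s\le np^2$.

By (a), $\langle A,Y\rangle=\langle B,Z\rangle+p\langle J,Y\rangle+pn\ge\langle B,Z\rangle$. So
$$c^Tx-\frac{|E|}2=-\frac14\langle A,Y\rangle\le\frac{9nd}{2\sqrt s}.$$
Since $opt\ge|E|/2$, the integrality ratio is at most $1+(18+o(1))/\sqrt s$. The lower bound on $s$ completes the proof, as $18\sqrt{24}<100$. □

*Proof of Corollary 1.1.* If $p=n^{-o(1)}$, apply Theorem 1.2(ii) with $N=n^{14}$. Otherwise there is a $\delta>0$ such that $\log(1/p)\ge\delta\log n$ for infinitely many $n$. For these $n$ and any fixed $C\ge2$, Theorem 1.4 shows that a relaxation of size $n^C$ has gain at least $\alpha\sqrt{\delta/C}\,|E|$ with probability $1-o(1)$. As $np\to\infty$, we also have $opt=(\frac12+o(1))|E|$ with probability $1-o(1)$, by the result of Ngoc and Tuza quoted in [1, Lemma 3.1]. So the ratio does not tend to one. □

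The same lemmas apply to Gaussian weights, that is, to the Sherrington–Kirkpatrick model.

**Corollary 5.1.** *Let $g=(g_{ij})_{i<j}$ have independent standard normal entries. For $n\ge300$ and $n^{14}\le N\le e^n$, the least value of $\mathbb E\,h_Q(g)$ over relaxations $Q$ of size at most $N$ is $\Theta(n^2/\sqrt{\log N})$.*

*Proof.* Let $Q$ have size at most $N$, and let $R$ be given by Proposition 3.1. By Jensen's inequality and that proposition,
$$\mathbb E\,h_Q(g)\ge\sqrt{2/\pi}\;\mathbb E\,h_Q(\varepsilon)\ge\frac{\sqrt{2/\pi}}{80}\,\mathbb E\,h_R(\varepsilon).$$
By Lemma 4.1 with $p=1/2$, the point $y=\rho\varepsilon/2$ is feasible for $R$ with probability at least $1-N^{-3}$. Since $h_R\ge0$, we get $\mathbb E\,h_R(\varepsilon)=\Omega(n^2/\sqrt{\log N})$.

For the upper bound use Lemma 5.1 with $K=1$ and $s=\lfloor(\log N)/6\rfloor$. This relaxation has size at most $N$. Let $M$ be the symmetric matrix with entries $g_{ij}$ and zero diagonal. By part (c), every feasible point satisfies
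$$\sum_{i<j}g_{ij}y_{ij}=\tfrac12\langle M,Z\rangle\le4\|M\|\,n^{3/2}/\sqrt s .$$
The result follows from the standard estimate $\mathbb E\|M\|=O(\sqrt n)$. □

## References

[1] Avis, D., Umemoto, J.: Stronger linear programming relaxations of max-cut. Math. Program., Ser. B **97**, 451–469 (2003)

[2] Berend, D., Kontorovich, A.: On the concentration of the missing mass. Electron. Commun. Probab. **18**, no. 3 (2013)

[3] Brown-Cohen, J., Raghavendra, P.: Extended formulation lower bounds for refuting random CSPs. Proc. SODA 2020; arXiv:1911.02911

[4] Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**(4) (2016)

[5] Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. Proc. STOC 2009, 283–292

[6] Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**, 1115–1145 (1995)

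[7] Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45**, 1835–1869 (2016)

[8] Haussler, D., Welzl, E.: $\epsilon$-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)

[9] Hopkins, S.B., Schramm, T., Trevisan, L.: Subexponential LPs approximate Max-Cut. Proc. FOCS 2020; arXiv:1911.10304

[10] Kearns, M., Saul, L.: Large deviation methods for approximate probabilistic inference. Proc. UAI 1998, 311–319

[11] Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)

[12] Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. Proc. STOC 2017; arXiv:1610.02704

[13] O'Donnell, R., Schramm, T.: Sherali–Adams strikes back. arXiv:1812.09967 (2018)

[14] Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)

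[15] Poljak, S., Tuza, Zs.: The expected relative error of the polyhedral approximation of the max-cut problem. Oper. Res. Lett. **16**, 191–198 (1994)

[16] Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. Math. Program. **198**, 733–785 (2023)

[17] Vu, V.H.: Spectral norm of random matrices. Combinatorica **27**, 721–736 (2007)

[18] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. **43**, 441–466 (1991)
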